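# ADAPTIVE GLOBAL CONVERGENCE RATES OF B-SPLINE M-ESTIMATORS WITH KNOTS SELECTED STEPWISE IN BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Li (1995) obtained optimal $L_2$ rates for B-spline M-estimators of a Hölder regression function when the knots are deterministic and the smoothness is known. We extend these rates to knots chosen from the data by a forward/backward search that moves blocks of dyadic knots. We assume a design density bounded away from zero and infinity, a convex loss with Lipschitz derivative and positive curvature near zero, a centered sub-Gaussian score, and a sufficiently large penalty constant. Let the splines have degree $m$, and let the regression function have unknown smoothness $r$ in $L_p$, where $1\le p\le\infty$ and $1/p<r\le m+1$. Every fit at which the search can stop estimates the derivative of each order $l<r$ at the rate $n^{-(r-l)/(2r+1)}$, with no logarithmic factor, in each $L_q$ norm with $1\le q<\infty$ and $(2l+1)q<(2r+1)p$. An example with very heavy tails shows that the original generalized cross validation rule can be inconsistent.

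*Key words and phrases:* Besov class, B-spline function, derivative estimation, knot selection, M-estimator, optimal rate of convergence.

## 1. Introduction

Much of the appeal of regression splines lies in the freedom to put knots where the curve needs them. In practice the knots are found by stepwise addition and deletion (Friedman and Silverman (1989), Stone et al. (1997)). The theory of robust regression splines, however, mostly concerns knots fixed in advance.

Let $(T_i,Y_i)$, $1\le i\le n$, be an i.i.d. sample from the model

$$Y_i=g_0(T_i)+u_i, \tag{1.1}$$

where $T_i\in[0,1]$ is independent of $u_i$. Given a convex function $\rho$ with derivative $\Psi$, an M-type regression spline minimizes

$$F_n(g)=\sum_{i=1}^n\rho(Y_i-g(T_i)) \tag{1.2}$$

over the splines of degree $m$ with a given knot set. For $g_0$ with Hölder smoothness $r>1/2$, Shi and Li (1995) proved that its $l$th derivative converges in $L_2$ at the optimal rate $n^{-(r-l)/(2r+1)}$ of Stone (1982). Their knots are deterministic and quasi-uniform, and the number of knots depends on $r$. They also proposed a stepwise rule based on generalized cross validation (GCV), and noted in their Remark 3.3 that their proof does not cover it.

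We show that the conclusion can fail for that rule, and we give a modified search for which a stronger conclusion holds. Under the conditions of Section 3, one fit attains the optimal rate without knowledge of $r$. It does so simultaneously for derivatives, for $L_q$ norms and for spatially inhomogeneous functions, throughout the so-called dense range of the parameters. The search need not find a global minimum of its criterion. It is described in Section 2, the rates are stated in Section 3, the counterexample is in Section 4, and the rates are proved in Section 5.

For prescribed partitions, the theory has been developed for quantile regression (He and Shi (1994)) and for general losses in the uniform norm (Cattaneo, Feng and Shigida (2024)). Stone and Huang (2002) treated globally optimized free knots in likelihood models, at the cost of a logarithmic factor. Suitably tuned total variation methods are minimax for the function itself over total variation classes (Mammen and van de Geer (1997), Madrid Padilla and Chatterjee (2022)). With Gaussian noise, exact adaptive rates are known for kernel estimators (Lepski, Mammen and Spokoiny (1997)) and, in $L_2$, for wavelet estimators in inverse problems that include differentiation (Johnstone and Paul (2014)).

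The closest robust result known to us is that of Brown, Cai and Zhou (2008) on wavelet median regression. Their global risk bound concerns equispaced designs, $l=0$ and $q=2$. It requires $(2r^2-r/3)/(2r+1)>1/p$ and has a logarithmic factor when $p<2$. Theorem 1 below, a bound in probability, removes that factor for all $r>1/p$ up to the order of the splines. It also covers random designs, derivatives and other norms.

## 2. Computation of the Estimator

Fix the degree $m\ge0$, and put $L=4m+4$ and $J_n=\lfloor\log_2(n/\log^3n)\rfloor$. A *cell* of level $j$ is one of the $2^j$ intervals $[(i-1)2^{-j},i2^{-j})$, the last being closed. For a cell $Q$, let $Q^{(a)}$ be the union of the cells of the same level at most $a$ positions from $Q$, and write $\widetilde Q=Q^{(2L)}$. Let $\mathcal P$ denote the polynomials of degree at most $m$, and $\|\cdot\|_q$ the norm of $L_q[0,1]$.

A *tree* $\mathcal T$ is a finite, possibly empty, set of cells that is closed under taking parents. Its members of level $j$ form $\mathcal T_j$. A cell of level $j$ is *split* by $\mathcal T$ if it lies in $Q^{(L)}$ for some $Q\in\mathcal T_j$. Let $S(\mathcal T)$ be the space of splines of degree $m$ with simple knots at the midpoints of the split cells, and let $\widehat g_{\mathcal T}$ be a minimizer of (1.2) over $S(\mathcal T)$.

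The search runs over trees whose members have levels below $J_n$. For $0<N\le2^j$, put

$$\Lambda_j(N)=\log(e2^j/N),\qquad \Phi_j(N)=N\Lambda_j(N),\qquad\Phi_j(0)=0.$$

The function $\Phi_j$ is increasing and concave, hence subadditive. Our criterion is

$$\mathrm{MC}(\mathcal T)=F_n(\widehat g_{\mathcal T})+\kappa\sum_j\Phi_j(\#\mathcal T_j), \tag{2.1}$$

where $\kappa>0$. If $\mathcal T$ consists of all cells below some level, the knots are equispaced and the sum equals the number of interior knots. Thus (2.1) extends the M-type Akaike criterion mentioned by Shi and Li (1995). Penalties of the form $\Phi_j$ come from Gaussian model selection (Birgé and Massart (2001)), and Johnstone and Paul (2014) used them level by level.

As in Stone et al. (1997), additions are ranked by a Rao-type statistic and deletions by a Wald-type statistic. For a cell $Q$ of level $j$, let $V_Q$ be the space of splines of degree $m$ that have simple knots at the multiples of $2^{-j-1}$ and vanish outside $Q^{(L)}$. Given the current fit $\widehat g=\widehat g_{\mathcal T}$, define

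$$U(v)=\sum_{i=1}^n\Psi(Y_i-\widehat g(T_i))v(T_i),$$

$$R_Q=\max_{v\in V_Q,\ \|v\|_2=1}U(v),\qquad W_Q=\min_{\pi\in\mathcal P}\|\widehat g-\pi\|_{L_2(\widetilde Q)}.$$

*Forward proposals.* For each $j<J_n$ and $1\le N\le2^j$, add to $\mathcal T$ the $N$ cells of level $j$ with the largest $R_Q$, together with their ancestors.

*Backward proposals.* For each $j$ and $0\le N<\#\mathcal T_j$, keep the $N$ members of $\mathcal T_j$ with the largest $W_Q$. Delete the other members of $\mathcal T_j$, together with their descendants.

Ties are broken by any fixed rule. A tree is *stable* if no proposal lowers MC by more than one. Starting from the empty tree, accept any proposal that lowers MC by more than one, and repeat until the tree is stable. The search ends because there are finitely many trees. Each round requires fewer than $2^{J_n+1}$ ordinary convex M-fits.

## 3. Asymptotic Theory

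Let $\Delta_h^{m+1}$ denote the forward difference of order $m+1$ with step $h$. We use four conditions.

**Condition 1.** $T_1$ has a density $f$ with $0<b_1\le f\le b_2<\infty$ on $[0,1]$.

**Condition 2.** $g_0$ is continuous and, for some $1\le p\le\infty$, $1/p<r\le m+1$ and $M<\infty$,

$$\|\Delta_h^{m+1}g_0\|_{L_p[0,1-(m+1)h]}\le Mh^r,\qquad0<h<1/(m+1).$$

**Condition 3.** $E\Psi(u_1)=0$ and $E\exp\{\Psi(u_1)^2/v_0\}\le2$ for some $v_0>0$.

**Condition 4.** There are positive constants $c_0,c_1,c_2,d_1,d_2$ such that $\Psi$ is nondecreasing and $d_2$-Lipschitz, $P(|u_1|\le c_1)\ge c_0$, and

$$\{\Psi(x+t)-\Psi(x)\}/t\ge d_1\qquad\text{for } |x|\le c_1,\ 0<|t|\le c_2.$$

**Remark 3.1.** Conditions 1 and 4 are those of Shi and Li (1995). Their Hölder class satisfies Condition 2 with $p=\infty$. Condition 2 also covers balls of the Besov space $B^r_{p,\infty}$ for $1/p<r<m+1$. For $m\ge1$ it covers functions whose $m$th derivative has bounded variation ($p=1$, $r=m+1$). Condition 3 is stronger than their second moment condition, but its moment bound is automatic when $\Psi$ is bounded, as Huber's function is. Corollary 1 treats finite variance.

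**Theorem 1.** *Under Conditions 1, 3 and 4, there are a constant $\kappa_0$, depending only on $m$ and the constants in these conditions, and events $\Omega_n$, not depending on $g_0$ and with $P(\Omega_n)\to1$, for which the following holds.*

*Fix $\kappa\ge\kappa_0$. Let $g_0$ satisfy Condition 2, let $0\le l<r$ be an integer, and let $1\le q\le\infty$. On $\Omega_n$, for $n\ge n_0$, the fit $\widehat g_n$ of every stable tree has these properties.*

(i) *If $q<\infty$ and $(2l+1)q<(2r+1)p$, then*

$$\|\widehat g_n^{(l)}-g_0^{(l)}\|_q\le Kn^{-(r-l)/(2r+1)}.$$

(ii) *If $p<\infty$, $(2l+1)q\ge(2r+1)p$ and $r-l>1/p-1/q$, then*

$$\|\widehat g_n^{(l)}-g_0^{(l)}\|_q\le K(\log n)^a\,n^{-(r-l-1/p+1/q)/(2r+1-2/p)}.$$

*Derivatives are understood in the weak sense. The constants $K$, $a$ and $n_0$ depend on $g_0$ only through $(r,p,M)$.*

**Remark 3.2.** Taking $p=\infty$ and $q=2$ gives the rates of Shi and Li (1995), now with data-dependent knots and unknown $r$. The restriction $r>1/2$ is not needed, and every finite $q$ is allowed. For $p<2=q$, adaptive placement is essential: least squares with deterministic knots is linear, and linear estimators have a slower minimax rate (Donoho and Johnstone (1998)).

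**Remark 3.3.** In the Gaussian white noise model the rate in (i) is minimax. In the range of (ii), the minimax rate has the power of $n$ shown there and contains a logarithmic factor (Donoho et al. (1997), Johnstone and Paul (2014)). The inequality in (i) thus marks the known limit of validity of the rate $n^{-(r-l)/(2r+1)}$. We do not claim that $a$ is optimal, and we do not provide a data-based choice of $\kappa$.

**Corollary 1.** *Assume Conditions 1, 2 and 4, $P(|u_1|<c_1)>0$, $E\Psi(u_1)=0$ and $E\Psi(u_1)^2<\infty$. Compute $\widehat g_n$ with the loss whose derivative is $\Psi_H=\max\{-H,\min(\Psi,H)\}$, and let $\widehat\alpha$ solve $\sum_i\Psi(Y_i-\widehat g_n(T_i)-\alpha)=0$. If $H$, and then $\kappa$, are sufficiently large constants, the bound in Theorem 1(i) holds for $\widehat g_n+\widehat\alpha$, in the same range, with probability tending to one.*

## 4. An Example

The rule of Shi and Li (1995, Section 2) uses

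$$\mathrm{GCV}=n^{-1}\sum_i(Y_i-\widehat g(T_i))^2/(1-N/n)^2,$$

where $N$ is the dimension of the spline space. It places a first knot, adds single knots as long as GCV decreases, and then deletes knots. The following example satisfies both their conditions and ours.

**Theorem 2.** *Let $m=1$ and $g_0(t)=t^2$, let $T_1$ be uniform, and let $\Psi$ be Huber's function with parameter $1.5$. Let $u_1=\pm e^V$, where $V$ is standard Cauchy and the sign is fair and independent of $V$. With probability tending to one, the GCV rule selects at most one interior knot. Its estimator is therefore inconsistent in $L_2$.*

**Proof.** Let $*$ be the index of the largest $|u_i|$, and put $A=n+\sum_{i\ne*}|Y_i|$ and $\delta=1/\log n$. The gap between the two largest $V_i$, divided by $n$, has a strictly positive limit in distribution. Hence, with probability tending to one, $|Y_*|\ge n^2A$, $T_*\in[2\delta,1-2\delta]$, and every subinterval of length $\delta/4$ contains at least five design points. We work on this event.

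Let $h$ be a linear spline with at most two interior knots. There is an interval of length $\delta$ on which $h$ is linear and at one end of which $|h|\ge|h(T_*)|$. This is clear if $(T_*-\delta,T_*)$ or $(T_*,T_*+\delta)$ is free of knots. Otherwise $|h|\ge|h(T_*)|$ at one of the two knots, and we take the interval extending outward from that knot. On the first or the last quarter of the interval, $|h|\ge|h(T_*)|/2$. Therefore

$$\sum_{i\ne*}|h(T_i)|\ge2|h(T_*)|. \tag{4.1}$$

If $h$ is an M-fit, then $F_n(h)\le F_n(0)$. Since $1.5(|y|-1)\le\rho(y)\le1.5|y|$, this gives $\sum_{i\ne*}|h(T_i)|-|h(T_*)|\le2A$. By (4.1), $\sum_i|h(T_i)|\le6A$.

The residual sum of squares is thus $Y_*^2\{1+O(n^{-2})\}$, uniformly in the knots. Every two-knot GCV value divided by every one-knot value equals

$$\{1+O(n^{-2})\}(n-3)^2/(n-4)^2,$$

which exceeds one for large $n$. So no second knot is added. The final fit is linear on an interval of length $1/2$, and its $L_2$ distance from $t^2$ is bounded away from zero. $\square$

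## 5. Proof of Theorem 1

We compare a stable tree with a deterministic tree adapted to $g_0$. Forward stability controls the error on each knot interval of their union, and backward stability controls the number of these intervals.

The constants $c$ and $C$ depend only on $m$ and the constants in Conditions 1, 3 and 4. The constant $K$ may also depend on $\kappa,r,p,M,l,q$. We take $n$ large and work on the event $\Omega_n$ of Lemma 5.3. Write $\xi_i=\Psi(u_i)$ and $\|h\|_I=\sup_I|h|$.

We may assume that $p\le q$ and $p<\infty$. This is automatic in (ii). If $p>q$ in (i), replace both by a finite number in $[q,p]$ that exceeds $1/r$. Put

$$J=\Big\lceil\frac{\log_2n}{2r+1}\Big\rceil,\quad k=2^J,\quad\beta=(r+\tfrac12)p-1,\quad\mu_j=k2^{-\beta(j-J)},\quad s=l+\tfrac12-\tfrac1q.$$

Then $\beta>p/2\ge1/2$, and $\mu_j$ has the order of $n^{p/2}2^{-\beta j}$. For each cell $Q$, define

$$e_Q=(n|Q|)^{1/2}\inf_{\pi\in\mathcal P}\|g_0-\pi\|_{\widetilde Q}.$$

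For a knot interval $I$, let $I^+$ be the union of $I$ and up to $m$ neighboring knot intervals on each side. A normalized B-spline is *active* on $I$ if it does not vanish identically there. All lemmas are proved after the main argument.

**Lemma 5.1.** *For any tree $\mathcal T$, the knot intervals are cells and the following hold.*

(a) *If $Q\in\mathcal T_j$, the knot intervals that meet $Q^{(L)}$ have level at least $j+1$, and those that meet $\widetilde Q$ have level at least $j$. In particular, $V_Q\subset S(\mathcal T)$.*

(b) *Among at most $2m+2$ consecutive knot intervals, levels differ by at most one.*

(c) *If $\varphi=\sum_B\gamma_BB\in S(\mathcal T)$ and $B$ is active on $I$, then $|\gamma_B|\le C\|\varphi\|_I$.*

(d) *There is a linear map $\Pi_{\mathcal T}$ from $L_2[0,1]$ to $S(\mathcal T)$ with $\|\Pi_{\mathcal T}h\|_I\le C|I|^{-1/2}\|h\|_{L_2(I^+)}$. If $h$ agrees on $I^+$ with a member of $S(\mathcal T)$, then $\Pi_{\mathcal T}h=h$ on $I$.*

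Since $I^+\subset\widetilde I$ and polynomials are reproduced, (d) gives

$$(n|I|)^{1/2}\|\Pi_{\mathcal T}g_0-g_0\|_I\le Ce_I. \tag{5.1}$$

**Lemma 5.2.** *For every $j$, the sum of $e_Q^p$ over the cells of level $j$ is at most $K\mu_j$.*

**Reduction of Theorem 1.** Following the usual construction in tree approximation (Cohen et al. (2001)), let $\mathcal T^*$ consist of all cells of level below $J$ and all cells with $e_Q>1$. It is a tree, because $e_Q$ does not decrease when $Q$ is replaced by its parent. By Lemma 5.2,

$$\#\mathcal T_j^*\le K\mu_j\quad\text{for all }j. \tag{5.2}$$

Since $p/(2\beta)<1$, all its levels are below $J_n$ for large $n$.

Let $\mathcal T$ be stable, with fit $\widehat g$, and put $\mathcal U=\mathcal T\cup\mathcal T^*$ and $g=\Pi_{\mathcal U}g_0$. Let $\mathcal I_j$ be the set of knot intervals of $\mathcal U$ of level $j$. Each knot interval $I$ of $\mathcal U$ has level in $[J,J_n]$ and satisfies $e_I\le1$. Define

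$$z_I=(n|I|)^{1/2}\|\widehat g-g_0\|_I.$$

We shall prove two estimates, for some $\eta\in(0,1/2]$ depending only on $m$, $\beta$ and the constants in the conditions. First, every set $\mathcal A\subset\mathcal I_j$ with $N\ge1$ members satisfies

$$\sum_{I\in\mathcal A}z_I^2\le C\Phi_j(N)+K\Phi_j(N)\Lambda_j(N)\min\{1,\mu_j/N\}^\eta. \tag{5.3}$$

Second, if $\kappa\ge\kappa_0$, then

$$\#\mathcal U_j\le K(1+j-J)^{1/\eta}\mu_j,\qquad j\ge J. \tag{5.4}$$

Grant these for the moment. Since $\#\mathcal I_J\le k$ and $\#\mathcal I_{j+1}\le2(2L+1)\#\mathcal U_j$, we have

$$\#\mathcal I_j\le\overline N_j:=K(1+j-J)^{1/\eta}\mu_j,$$

where we take $K\ge1$. By (5.3), the $N$th largest value of $1+z_I$ on $\mathcal I_j$ is at most

$$K\Lambda_j(N)\le K(1+j-J)\{1+\log(\overline N_j/N)\}.$$

Summing over $N\le\overline N_j$ and comparing with an integral gives, for every finite $q\ge1$,

$$\Big\{\sum_{I\in\mathcal I_j}(1+z_I)^q\Big\}^{1/q}\le K(1+j-J)\overline N_j^{1/q}. \tag{5.5}$$

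The left side vanishes if $\overline N_j<1$. As $p\le q$, we may therefore replace $\overline N_j^{1/q}$ by $\min\{\overline N_j^{1/q},\overline N_j^{1/p}\}$. Markov's inequality for polynomials and (5.1) give

$$\|(\widehat g-g)^{(l)}\|_{L_q(I)}\le Cn^{-1/2}|I|^{-s}(1+z_I).$$

Thus $\|(\widehat g-g)^{(l)}\|_q\le K\Sigma_n$, where

$$\Sigma_n=n^{-1/2}\sum_{j\ge J}2^{js}(1+j-J)^{1+1/\eta}\min\{\mu_j^{1/q},\mu_j^{1/p}\}. \tag{5.6}$$

For $q=\infty$ the same bound holds with an extra factor $\log n$, since $z_I\le K\log n$.

It remains to bound $(g-g_0)^{(l)}$. For $j\ge J$, let $\mathcal U^j$ be $\mathcal U$ with all cells of level below $j$ added, and put $h_j=\Pi_{\mathcal U^j}g_0$. Then $h_J=g$ and $h_j\to g_0$ uniformly. A knot interval of $\mathcal U^{j+1}$ is either a knot interval of $\mathcal U^j$ or a child of one. All these intervals lie outside $\mathcal T^*$ and have level at least $j$.

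By Lemma 5.2 and the bound $e_Q\le1$, the numbers $e_Q$ at level $i$ with $Q\notin\mathcal T^*$ have $\ell_q$ norm at most $K\min\{\mu_i^{1/q},\mu_i^{1/p}\}$. Markov's inequality and (5.1) now yield

$$\|(h_{j+1}-h_j)^{(l)}\|_q\le Kn^{-1/2}\sum_{i\ge j}2^{is}\min\{\mu_i^{1/q},\mu_i^{1/p}\}.$$

The sum over $j\ge J$ is at most $K\Sigma_n$. If $\Sigma_n$ is finite, it follows that $g_0^{(l)}$ exists in $L_q$ and $\|(g-g_0)^{(l)}\|_q\le K\Sigma_n$.

In case (i), $s<\beta/q$, so

$$\Sigma_n\le Kn^{-1/2}k^{s+1/q}\le Kn^{-(r-l)/(2r+1)}.$$

In case (ii), $\beta/q\le s<\beta/p$. The quantity $2^{js}\min\{\mu_j^{1/q},\mu_j^{1/p}\}$ is then nondecreasing while $\mu_j\ge1$, and decreases geometrically afterwards. The change occurs when $2^j$ has the order of $n^{p/(2\beta)}$. Hence

$$\Sigma_n\le K(\log n)^{2+1/\eta}n^{-1/2+sp/(2\beta)},$$

which has the power of $n$ stated in (ii). Theorem 1 is thus reduced to (5.3) and (5.4).

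These two estimates rest on the next four lemmas. For a cell $I$, put

$$\nu_I=\sup_{0\ne\pi\in\mathcal P}\frac{\{\sum_{T_i\in I}\xi_i\pi(T_i)\}^2}{n|I|\,\|\pi\|_I^2}.$$

For a knot interval $I$ of $\mathcal U$, let $\sigma_I$ be the maximum of $|U(B)|/(n^{1/2}\|B\|_2)$ over the B-splines of $\mathcal U$ active on $I$. For an integer $h$, write $I+h$ for the knot interval of $\mathcal U$ that is $h$ places to the right of $I$. Terms for which it does not exist are omitted.

**Lemma 5.3.** *There are events $\Omega_n$, determined by the $(T_i,u_i)$ and with $P(\Omega_n)\to1$, on which the following hold.*

(a) *For every cell $I$ of level at most $J_n$ and every $\pi\in\mathcal P$,*

$$\#\{i:T_i\in I\}\le Cn|I|,\qquad\sum_{T_i\in I,\ |u_i|\le c_1}\pi(T_i)^2\ge cn|I|\,\|\pi\|_I^2.$$

(b) *If $(\log_2n)/(2m+3)\le j\le J_n$, the sum of $\nu_I$ over any $N$ cells of level $j$ is at most $C\Phi_j(N)$.*

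**Lemma 5.4.** *The sum of $\sigma_I^2$ over any $N\ge1$ members of $\mathcal I_j$ is at most $KN\Lambda_j(N)^2$. At most $K\mu_j$ members of $\mathcal I_j$ have $\sigma_I\ne0$.*

**Lemma 5.5.** *We have $\|\widehat g-g_0\|_\infty\le c_2$. For some $\theta\in(0,1)$, depending only on $m$ and the constants in Conditions 1, 3 and 4,*

$$z_I^2\le C\sum_h\theta^{|h|}(1+\nu_{I+h}+\sigma_{I+h}^2).$$

**Lemma 5.6.** *For $j\ge J$,*

$$\kappa\{\Phi_j(\#\mathcal T_j)-\Phi_j(\#\mathcal T_j^*)\}\le1+Cn\sum_{Q\in\mathcal T_j\setminus\mathcal T_j^*}W_Q^2.$$

We also use an elementary inequality. If $0<N\le2^j$ and $0<N'\le\min(CN,2^i)$, then

$$\Lambda_i(N')\le C(1+|i-j|)(N/N')^{1/8}\Lambda_j(N). \tag{5.7}$$

Indeed, $\Lambda_i(N')=\Lambda_j(N)+(i-j)\log2+\log(N/N')$ and $\Lambda_j(N)\ge1$.

**Proof of (5.3).** Choose $\eta\in(0,1/2]$ with $\theta2^{\beta\eta}<1$, and fix $h$. By Lemma 5.1(b), the intervals $I+h$, $I\in\mathcal A$, have levels $i$ with $|i-j|\le|h|$. There are at most $N$ of them at each level. By Lemma 5.3(b) and (5.7), their values of $1+\nu$ at level $i$ sum to at most $C(1+|h|)\Phi_j(N)$.

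Let $N'$ be the number of these intervals at level $i$ with $\sigma\ne0$. Lemma 5.4 gives $N'\le\min(N,K2^{\beta|h|}\mu_j)$. By the same lemma and (5.7), their values of $\sigma^2$ sum to at most

$$K(1+|h|)^2N\Lambda_j(N)^2(N'/N)^{3/4}.$$

Moreover,

$$(N'/N)^{3/4}\le(N'/N)^\eta\le K2^{\beta\eta|h|}\min\{1,\mu_j/N\}^\eta.$$

Sum over the at most $2|h|+1$ levels, multiply by $\theta^{|h|}$, and sum over $h$. Lemma 5.5 gives (5.3). $\square$

**Proof of (5.4).** Put $M_j=(6/\eta+j-J)^{1/\eta}\mu_j$. Since $\beta>1/2$,

$$M_{j+d}/M_j\le e^{d/6}2^{-d/2}\le2^{-d/4},\qquad j\ge J,\ d\ge0.$$

Choose $j\ge J$ to maximize $\#\mathcal U_j/M_j$, and put $N=\#\mathcal U_j$. It suffices to show that $N\le KM_j$, so we may assume $N\ge\mu_j$. By the choice of $j$, $\#\mathcal U_{j+d}\le N2^{-d/4}$.

Let $\mathcal A$ be the set of knot intervals of $\mathcal U$ that meet some $\widetilde Q$ with $Q\in\mathcal T_j$. The sets $\widetilde Q$ have bounded overlap, and $e_Q\le1$ outside $\mathcal T^*$. Hence

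$$n\sum_{Q\in\mathcal T_j\setminus\mathcal T_j^*}W_Q^2\le CN+C\sum_{I\in\mathcal A}z_I^2. \tag{5.8}$$

By Lemma 5.1(a), all members of $\mathcal A$ have level at least $j$. The number $N_d$ of those at level $j+d$ satisfies $N_0\le(4L+1)N$ and, for $d\ge1$, $N_d\le2(2L+1)\#\mathcal U_{j+d-1}$. So $N_d\le CN2^{-d/4}$.

Write $\zeta=\Lambda_j(N)(\mu_j/N)^\eta$. By (5.3), (5.7) and $\mu_{j+d}\le\mu_j$, level $j+d$ contributes to the last sum in (5.8) at most

$$\Phi_j(N)\big\{C(1+d)(N_d/N)^{7/8}+K\zeta(1+d)^2(N_d/N)^{3/4-\eta}\big\}.$$

Summing over $d$, we find that (5.8) is at most $(C+K\zeta)\Phi_j(N)$.

Subadditivity gives $\Phi_j(N)\le\Phi_j(\#\mathcal T_j)+\Phi_j(\#\mathcal T_j^*)$. Since $\#\mathcal T_j^*\le N$, (5.2) and (5.7) give $\Phi_j(\#\mathcal T_j^*)\le K\zeta\Phi_j(N)$. Lemma 5.6 and $\Phi_j(N)\ge1$ now imply

$$\kappa\le C_0+K\zeta,$$

where $C_0$ depends only on $m$ and the constants in Conditions 1, 3 and 4. Set $\kappa_0=C_0+1$. For $\kappa\ge\kappa_0$ we obtain $K\zeta\ge1$, and so

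$$(N/\mu_j)^\eta\le K\Lambda_j(N)\le K\Lambda_j(\mu_j)\le K(1+j-J).$$

Thus $N\le KM_j$. $\square$

**Proof of Lemma 5.1.** The parent of a split cell is split. The knot intervals are therefore the unsplit children of split cells, or $[0,1]$ if the tree is empty. Part (a) follows because the level $j$ cells in $Q^{(L)}$ are split, and $\widetilde Q\subset P^{(L)}$ when $P$ is the parent of $Q$.

For (b), let $I'$ be the longest of the intervals, of level $j$, and suppose another one, $I$, has level at least $j+2$. Then $I\subset Q^{(L)}$ for some $Q\in\mathcal T_{j+1}$, while $I'$ does not meet $\widetilde Q$ by (a). Their distance is at least $L2^{-j-1}=(2m+2)|I'|$. This is impossible, since at most $2m$ intervals lie between them.

The B-splines active on $I$ restrict to a basis of $\mathcal P$ on $I$ (de Boor (1978)). By (b), only finitely many knot configurations occur in $I^+$, up to affine maps. This proves (c).

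For (d), choose a knot interval $I_B$ in the support of each $B$. Project $h$ orthogonally onto $\mathcal P$ in $L_2(I_B)$, and let $\gamma_B(h)$ be the coefficient of $B$ in that polynomial. Then $|\gamma_B(h)|\le C|I_B|^{-1/2}\|h\|_{L_2(I_B)}$, and $\Pi_{\mathcal T}h=\sum_B\gamma_B(h)B$ has both properties. $\square$

**Proof of Lemma 5.2.** We use Whitney's inequality in its averaged form (Petrushev and Popov (1987, Chapter 7)). For an interval $A$ and $1\le p<\infty$,

$$\inf_{\pi\in\mathcal P}\int_A|g_0-\pi|^p\le\frac{C_{m,p}}{|A|}\int_0^{|A|/(m+1)}\int_{A_h}|\Delta_h^{m+1}g_0(t)|^p\,dt\,dh,$$

where $A_h=\{t\in A:t+(m+1)h\in A\}$. Let $\pi_Q$ be a best $L_p(\widetilde Q)$ approximation to $g_0$ from $\mathcal P$, with error $\epsilon_Q$. Bounded overlap and Condition 2 give $\sum\epsilon_Q^p\le K2^{-jrp}$ at level $j$.

For $Q$ of level $j$, set

$$a_Q=\sum_{i\ge j}2^{i/p}\max\{\epsilon_P:P\subset Q,\ P\text{ of level }i\}.$$

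By Minkowski's inequality and $r>1/p$, these numbers have $\ell_p$ norm at most $K2^{-j(r-1/p)}$.

If $P'$ is a child of a cell $P$ of level $i$, equivalence of norms on $\mathcal P$ gives $\|\pi_P-\pi_{P'}\|_{P'}\le K2^{i/p}(\epsilon_P+\epsilon_{P'})$. By continuity of $g_0$, $\pi_P(t)\to g_0(t)$ as $P$ shrinks to $t$. Telescoping yields $\|g_0-\pi_Q\|_Q\le Ka_Q$.

For a cell $P\subset\widetilde Q$ of level $j$, we likewise have $\|\pi_P-\pi_Q\|_P\le K(a_P+a_Q)$. Hence $\|g_0-\pi_Q\|_{\widetilde Q}\le K\sum_Pa_P$, the sum being over these cells. It follows that $\sum e_Q^p\le Kn^{p/2}2^{-\beta j}\le K\mu_j$. $\square$

**Proof of Lemma 5.3.** By Markov's inequality for polynomials, there is an integer $d=d(m)$ such that, for each $I$ and $\pi\in\mathcal P$, we have $|\pi|\ge\|\pi\|_I/2$ on some subcell $d$ levels below $I$. Every cell $P$ of level at most $J_n+d$ has $n|P|\ge c\log^3n$. By Chernoff's inequality and a union bound, with probability tending to one, each such cell contains at most $2b_2n|P|$ design points, and at least $b_1c_0n|P|/2$ with $|u_i|\le c_1$. This proves (a).

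Now condition on a design that satisfies the upper bounds on the counts. With $t_I$ the left end of $I$,

$$\nu_I\le C\sum_{b=0}^m\Big\{(n|I|)^{-1/2}\sum_{T_i\in I}\xi_i\Big(\frac{T_i-t_I}{|I|}\Big)^b\Big\}^2.$$

Each expression in braces is sub-Gaussian with a bounded parameter, by Condition 3. Thus $E\exp(\nu_I/C_1)\le e$, conditionally, for a suitable $C_1$. The $\nu_I$ at one level are conditionally independent. Their sum over $N$ given cells therefore exceeds $4C_1\Phi_j(N)$ with probability at most $e^{-3\Phi_j(N)}$.

There are at most $e^{\Phi_j(N)}$ choices of these cells, and $\Phi_j(N)\ge j\log2$. The failure probability at level $j$ is consequently at most $2^j2^{-2j}$. Its sum over the stated levels tends to zero. $\square$

**Proof of Lemma 5.4.** The estimating equations say that $U=0$ on $S(\mathcal T)$. If $v$ belongs to $\mathcal P$ on each cell of level $J_n$, the Lipschitz property of $\Psi$ and Lemma 5.3(a) give

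$$F_n(\widehat g+v)\le F_n(\widehat g)-U(v)+Cn\|v\|_2^2. \tag{5.9}$$

Consider the forward proposal that adds the $N$ highest ranked cells $Q$ of level $j<J_n$. Choose $v_Q\in V_Q$ with $\|v_Q\|_2=1$ and $U(v_Q)=R_Q$. Their supports have bounded overlap, and they belong to the enlarged spline space. Taking $v=(c/n)\sum R_Qv_Q$ in (5.9), with $c$ small, shows that the loss falls by at least $\sum R_Q^2/(Cn)$.

At most $\min(N,2^i)$ cells are added at each level $i\le j$. The sum in (2.1) thus grows by at most

$$2N+\{1+\log_2(2^j/N)\}\Phi_j(N)\le CN\Lambda_j(N)^2.$$

By stability, any $N$ cells of level $j$ satisfy

$$\sum R_Q^2\le KnN\Lambda_j(N)^2. \tag{5.10}$$

Let $B$ be a B-spline of $\mathcal U$ active on $I\in\mathcal I_j$, and let $P$ be the parent of a shortest knot interval in its support. By Lemma 5.1(b), $P$ has level $i\in\{j-1,j\}$, $B$ vanishes outside $P^{(m+1)}$, and $B\in V_P$. Hence $|U(B)|\le R_P\|B\|_2$. Each $P$ arises from at most $C$ members of $\mathcal I_j$. The first assertion follows from (5.10) and (5.7).

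Suppose next that no member of $\mathcal T_i^*$ is within $2L$ positions of $P$. Since $P$ is split by $\mathcal U$, it lies in $Q^{(L)}$ for some $Q\in\mathcal T_i$, and so $P^{(m+1)}\subset\widetilde Q$. By Lemma 5.1(a), the knots of $B$ at multiples of $2^{-i}$ are knots of $\mathcal T$.

The other knots of $B$ are midpoints of level $i$ cells in $P^{(m+1)}$. These cells are split by $\mathcal U$ but not by $\mathcal T^*$, so they are split by $\mathcal T$. Thus $B\in S(\mathcal T)$ and $U(B)=0$. The number of nonzero $\sigma_I$ in $\mathcal I_j$ is therefore at most $C(\#\mathcal T_{j-1}^*+\#\mathcal T_j^*)\le K\mu_j$. $\square$

**Proof of Lemma 5.5.** The argument adapts the exponential localization of spline projections (Demko (1977)). Observe first that $\widehat g$ minimizes the convex function $F_n+U$ on $S(\mathcal U)$, because the gradient vanishes there.

Put $\chi_i(x)=\Psi(u_i)-\Psi(u_i-x)$ for $|x|\le c_2$, and extend $\chi_i$ continuously with slope $d_2$. It is nondecreasing, and

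$$d_1\mathbf 1\{|u_i|\le c_1\}\le\chi_i(x)/x\le d_2,\qquad x\ne0. \tag{5.11}$$

For $v\in S(\mathcal U)$, define

$$G(v)=\sum_i\int_0^{(v-g_0)(T_i)}\{\chi_i(x)-\xi_i\}\,dx+U(v).$$

On the set $\|v-g_0\|_\infty\le c_2$, $G$ differs from $F_n+U$ by a constant. It is convex, and it is coercive by (5.11) and Lemma 5.3(a). Let $g+\varphi$ be any minimizer of $G$. Then

$$\sum_iD_i\,(\varphi+g-g_0)(T_i)\,v(T_i)=\sum_i\xi_iv(T_i)-U(v),\qquad v\in S(\mathcal U), \tag{5.12}$$

for numbers $D_i$ that obey the bounds in (5.11).

Write $\varphi=\sum\gamma_BB$ and $x_I=(n|I|)^{1/2}\|\varphi\|_I$. Fix a knot interval $I_0$, and put $w_{I_0+h}=\theta^{|h|}$ with $\theta\in[1/2,1)$. In (5.12), take $v=\sum w_{I_B}\gamma_BB$, where $I_B$ is a knot interval in the support of $B$. By Lemma 5.1(c),

$$\|v-w_I\varphi\|_I\le C(\theta^{-m}-1)w_I\|\varphi\|_I.$$

Lemma 5.3(a) then gives

$$\sum_iD_i\varphi(T_i)v(T_i)\ge\{c-C(\theta^{-m}-1)\}\sum_Iw_Ix_I^2.$$

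Fix $\theta$ so that the factor in braces is at least $c/2$. By (5.1), the bound $e_I\le1$, Lemma 5.1(c) and the definitions of $\nu_I$ and $\sigma_I$, the remaining terms of (5.12) are bounded in absolute value by

$$C\sum_Iw_Ix_I(1+\nu_I^{1/2}+\sigma_I).$$

The Cauchy–Schwarz inequality yields

$$x_{I_0}^2\le\sum_Iw_Ix_I^2\le C\sum_Iw_I(1+\nu_I+\sigma_I^2). \tag{5.13}$$

By Lemmas 5.3 and 5.4, the right side is at most $K\log^2n$. Since $n|I|\ge\log^3n$, every minimizer of $G$ is within $c_2/2$ of $g_0$ in the uniform norm for large $n$. In particular, $g+\varphi$ is a local, hence global, minimizer of $F_n+U$.

The segment from $g+\varphi$ to $\widehat g$ consists of minimizers of $F_n+U$. Any point of it within $c_2$ of $g_0$ also minimizes $G$, and so is within $c_2/2$. By continuity, the whole segment is within $c_2/2$ of $g_0$. Thus $\widehat g$ minimizes $G$, and (5.13) applies to $\varphi=\widehat g-g$. Since $z_I\le x_I+C$, the lemma follows. $\square$

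**Proof of Lemma 5.6.** We may assume that $\#\mathcal T_j>\#\mathcal T_j^*$. Let $\mathcal T'$ be the backward proposal that keeps $\#\mathcal T_j^*$ members at level $j$, and let $\mathcal D$ be the set of members deleted at that level. These have the smallest statistics, and $\#\mathcal D\le\#(\mathcal T_j\setminus\mathcal T_j^*)$. Hence

$$\sum_{Q\in\mathcal D}W_Q^2\le\sum_{Q\in\mathcal T_j\setminus\mathcal T_j^*}W_Q^2.$$

Put $v=\Pi_{\mathcal T'}\widehat g-\widehat g\in S(\mathcal T)$, and let $I$ be a knot interval of $\mathcal T'$. By Lemma 5.1(d), $v=0$ on $I$ unless $I^+$ contains a removed knot. Such a knot lies in $Q^{(L)}$ for some $Q\in\mathcal D$. The parent of $Q$ remains in $\mathcal T'$, so the knot intervals of $\mathcal T'$ that meet $\widetilde Q$ have length at most $2^{-j}$. Therefore $I^+\subset\widetilde Q$.

If $\pi$ attains $W_Q$, Lemma 5.1(d) gives $\|v\|_{L_2(I)}\le C\|\widehat g-\pi\|_{L_2(I^+)}$. The sets $I^+$ have bounded overlap, so $\|v\|_2^2\le C\sum_{\mathcal D}W_Q^2$.

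By (5.9) and $U(v)=0$, passing to $\mathcal T'$ raises the loss by at most $Cn\sum_{\mathcal D}W_Q^2$. The penalty falls by at least $\kappa\{\Phi_j(\#\mathcal T_j)-\Phi_j(\#\mathcal T_j^*)\}$. Stability gives the lemma, and the proof of Theorem 1 is complete. $\square$

**Remark 5.1.** By (5.9) and Lemma 5.5, the total decrease of MC from the empty tree is at most

$$F_n(0)-F_n(\widehat g)\le Cn(\|g_0\|_\infty+c_2)^2.$$

Under the conditions of Theorem 1, the search thus takes $O(n)$ rounds and $O(n^2)$ convex fits, with probability tending to one.

**Proof of Corollary 1.** Choose $\delta>0$ with $P(|u_1|\le c_1-2\delta)>0$. All difference quotients of $\Psi$ on $[-c_1,c_1]$ are at least $d_1$, so $E\Psi(u_1-\delta)<0<E\Psi(u_1+\delta)$. For large $H$, these inequalities also hold for $\Psi_H$, and $\Psi_H=\Psi$ on $[-c_1,c_1]$. Hence $E\Psi_H(u_1-\tau)=0$ for some $|\tau|<\delta$.

Conditions 1–4 now hold for $\Psi_H$, $u_i-\tau$ and $g_0+\tau$, with $c_1-\delta$ and $\delta$ in place of $c_1$ and $c_2$. Theorem 1 bounds $\varepsilon=\widehat g_n-g_0-\tau$. Lemma 5.3(a) and (5.5) with exponent one also give

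$$\sum_i|\varepsilon(T_i)|\le Cn^{1/2}\sum_I|I|^{1/2}z_I\le K(nk)^{1/2}.$$

Let $x=A(k/n)^{1/2}$ for a constant $A$. At $\alpha=-\tau\pm x$,

$$\mp\sum_i\Psi(Y_i-\widehat g_n(T_i)-\alpha)\ge d_1x\,\#\{i:|u_i|\le c_1\}-\Big|\sum_i\Psi(u_i)\Big|-K(nk)^{1/2}.$$

The middle term is $O_P(n^{1/2})$. For large $A$, the right side is thus positive with probability tending to one. Monotonicity gives $|\widehat\alpha+\tau|\le x\le Kn^{-r/(2r+1)}$, which proves the corollary. $\square$
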